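# Verified eigenvalue counts for sparse Hermitian semidefinite pencils at the cost of Õ(n) matrix–vector products

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a method that verifies the number $m$ of eigenvalues of a regular Hermitian pencil $zB-A$ in an interval, and encloses them, without any sparse factorization. The matrix $B$ is positive semidefinite, the end points are not eigenvalues, and the sparsity pattern is arbitrary. For order $n$ and at most $\nu\ge n$ nonzero entries, the count takes $\tilde O(n\nu)$ expected bit operations and $\tilde O(n)$ bits of working storage. Enclosing the $m$ eigenvalues takes $\tilde O(n\nu+mn\sqrt\nu)$ expected bit operations. The hidden factors are polynomial in the word length and polylogarithmic in $n$, the inverse accuracy, a regularity constant of the pencil, and the inverse distance from the end points to the spectrum. These bounds do not use fast matrix multiplication, and randomness affects only the running time. The main step proves that a computed divisor of an integer determinant is the whole determinant, by extrapolating from determinants that are already verified.

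## 1 Introduction

This paper concerns verifying how many eigenvalues of the Hermitian generalized eigenproblem
$$A\boldsymbol x=\lambda B\boldsymbol x,\qquad \boldsymbol x\in\mathbb C^n\setminus\{\boldsymbol 0\},$$
lie in an interval $\Omega=[a,b]$, and enclosing each of them. Here $A$ and $B$ are Hermitian, $B$ is positive semidefinite, and $\chi(z)=\det(zB-A)$ does not vanish at $a$ or $b$. In particular, the pencil is regular. The number $m$ of eigenvalues in $\Omega$, with multiplicity, is unknown.

After scaling by powers of two, we assume $\|A\|,\|B\|\le1$ and $-1\le a<b\le1$. The numbers $a$, $b$ and the real and imaginary parts of all entries are integer multiples of $2^{-\tau}$. We put $\nu=n+\operatorname{nnz}(A)+\operatorname{nnz}(B)$.

Earlier verification methods for sparse problems mostly rest on factorizations. Yamamoto [22] used the $LDL^{\mathsf T}$ factorization and the law of inertia to verify eigenvalues together with their indices. Rump [16] used the Cholesky factorization to verify positive definiteness. Terao and Ozaki [19] used a shifted $LDL^{\mathsf T}$ factorization to bound the smallest singular value. Even for $\nu=O(n)$, such factorizations can need order $n^2$ storage and $n^3$ classical operations [11].

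Imakura, Morikuni and Takayasu [8, 9] used the complex moments of the block Sakurai–Sugiura method [7] to enclose the eigenvalues in $\Omega$. They assume that $m$ is known, and [8] leaves its verification open. Stochastic trace methods [4] estimate $m$ but do not prove it.

In terms of bit complexity, dense diagonalization solves the definite problem in nearly matrix multiplication time $n^\omega$ [2, 17]. In exact arithmetic, $n$ Lanczos steps cost only $O(n\nu)$ operations, but finite termination does not survive rounding [12]. For one sparse linear system, Peng and Vempala [15] and Nie [13] went below $n^\omega$. Kelner [10] reached $\tilde O(n\nu)$ by perturbing the matrix so that the $p$-adic lifting of Dixon [5] needs no modular inverse.

In the present work we obtain the following results, with enclosures of width $\varepsilon\in(0,1)$.

- The number $m$ is verified in $\tilde O(n\nu)$ bit operations and $\tilde O(n)$ bits of working storage (Theorem 4.2).
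- All $m$ eigenvalues are enclosed in $\tilde O(n\nu+mn\sqrt\nu)$ bit operations with classical matrix multiplication (Theorem 4.4). Multiple and clustered eigenvalues are allowed.

Thus, for $\nu=O(n)$, the count takes nearly quadratic time whatever $m$ is, and so do the enclosures when $m\le\sqrt n$. We know of no earlier algorithm, even one allowed to err, that finds $m$ in $\tilde O(n\nu)$ bit operations for all $m$ and all sparsity patterns.

We borrow three ideas and prove the versions that we need. The first is the perturbed lifting of [10]. The second is that the denominator of a rational solution is usually a large divisor of the determinant [1, 6]. The third is Storjohann's outer product formula for the adjugate [18].

The obstacle to verification is that the denominator may be a proper divisor. Hadamard's bound, which is used in [1] to recover the missing factor, can be too large by order $n$ bits. We replace it with a rigorous prediction of the determinant, accurate within a factor $\exp(1/4)$. Divisibility turns this rough prediction into an accurate value, which supports the next prediction.

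We use the following notation. The norm $\|\cdot\|$ is the spectral norm, and $\#[\alpha,\beta]$ is the number of eigenvalues in $[\alpha,\beta]$. We put $R(z)=(zB-A)^{-1}$ and
$$\kappa=\max\{1,\|R(\mathrm i)\|\},\qquad \Delta=\min\{1,\operatorname{dist}(\{a,b\},\text{spectrum})\}.$$
If $B$ is positive definite, then $\kappa\le\lambda_{\min}(B)^{-1}$. The symbol $\tilde O$ hides fixed powers of $\tau+\log(2n\kappa/(\Delta\varepsilon))$; for counting, take $\varepsilon=1/2$. A rational or complex rational number is *short* if it has $\tilde O(1)$ bits. A *tolerance* is a short power of two in $(0,1)$.

All costs are expected numbers of bit operations on a random access machine, and every output is correct for every choice of the random bits. Neither $\Delta$ nor $\kappa$ is an input. Appendix A verifies an upper bound for $\kappa$ within a constant factor, and we denote that bound by $\kappa$ as well.

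Section 2 recalls complex moments and fixes a quadrature rule. Section 3 verifies determinants and resolvents. Section 4 assembles the method and proves the main theorems. Section 5 gives examples, and Section 6 concludes.

## 2 Complex moments and their quadrature

Let $\lambda_1,\dots,\lambda_r$, $r\le n$, be the zeros of $\chi$ with multiplicity. We need the spectral expansion in a form that allows singular $B$.

**Lemma 2.1.** *The $\lambda_k$ are real, and there are vectors $\boldsymbol w_k$ such that*
$$BR(z)B=\sum_{k=1}^r\frac{\boldsymbol w_k\boldsymbol w_k^{\mathsf H}}{z-\lambda_k},\qquad \sum_{k=1}^r\boldsymbol w_k\boldsymbol w_k^{\mathsf H}\preceq I.\tag{1}$$
*If the columns of $W$ are some of the $\boldsymbol w_k$ with $|\lambda_k|\le1$, then $\sigma_{\min}(W)\ge1/(2\kappa)$. For $\operatorname{Im}z>0$,*
$$\|R(z)\|\le\kappa+\kappa^2|z-\mathrm i|+\kappa^2|z-\mathrm i|^2/\operatorname{Im}z.\tag{2}$$

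*Proof.* Put $F(z)=B^{1/2}R(z)B^{1/2}$. The matrix $F(a)$ is Hermitian, and
$$\chi(z)=\chi(a)\det\bigl(I+(z-a)F(a)\bigr),\qquad F(z)\bigl(I+(z-a)F(a)\bigr)=F(a).$$
Let $\xi_k$ be the nonzero eigenvalues of $F(a)$, with orthonormal eigenvectors $\boldsymbol y_k$. Then $\lambda_k=a-1/\xi_k$ and $F(z)=\sum_k\boldsymbol y_k\boldsymbol y_k^{\mathsf H}/(z-\lambda_k)$. Taking $\boldsymbol w_k=B^{1/2}\boldsymbol y_k$ gives (1).

The vector $B^{1/2}R(\mathrm i)W\boldsymbol c=\sum_kc_k\boldsymbol y_k/(\mathrm i-\lambda_k)$ has norm at least $\|\boldsymbol c\|/\sqrt2$ and at most $\kappa\|W\boldsymbol c\|$. This bounds $\sigma_{\min}(W)$. Finally, the resolvent identity gives
$$R(z)=R(\mathrm i)+(\mathrm i-z)R(\mathrm i)BR(\mathrm i)+(\mathrm i-z)^2R(\mathrm i)BR(z)BR(\mathrm i),$$
and $\|BR(z)B\|\le1/\operatorname{Im}z$ by (1). ∎

Our quadrature points must be dyadic. We therefore use a composite Newton–Cotes rule with the usual geometric grading toward the real axis.

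**Lemma 2.2.** *Let $-2\le\alpha<\beta\le2$ be short dyadic numbers, and let $\gamma,\delta$ be tolerances. In $\tilde O(1)$ time one can compute $N=\tilde O(1)$ short dyadic points $z_j$, with $\operatorname{Im}z_j>0$ and $|z_j|\le3$, and short weights $c_j$, such that the functions*
$$f_p(\lambda)=\frac1\pi\operatorname{Im}\sum_{j=1}^N\frac{c_jz_j^p}{z_j-\lambda},\qquad p=0,1,$$
*satisfy the following for real $\lambda$:*

1. *$-\delta\le f_0(\lambda)\le1+\delta$.*
2. *$|f_p(\lambda)-\lambda^p\mathbf 1_{[\alpha,\beta]}(\lambda)|\le\delta$ if $|\lambda-\alpha|\ge\gamma$ and $|\lambda-\beta|\ge\gamma$.*

*Proof.* Put $y=\gamma\delta/8$. Let $\Gamma$ be the polygonal path through $\beta+\mathrm iy$, $\beta+\mathrm i$, $\alpha+\mathrm i$, $\alpha+\mathrm iy$, and put
$$I_p(\lambda)=\frac1\pi\operatorname{Im}\int_\Gamma\frac{z^p}{z-\lambda}\,\mathrm dz.$$
Then $\pi I_0(\lambda)=\arg(\alpha+\mathrm iy-\lambda)-\arg(\beta+\mathrm iy-\lambda)\in[0,\pi]$. In case 2, extending $\Gamma$ to the real axis changes $I_p$ by at most $6y/(\pi\gamma)<\delta/2$. The extended path gives exactly $\lambda^p\mathbf 1_{[\alpha,\beta]}(\lambda)$.

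Cut $\Gamma$ at dyadic points into $O(\log(1/y))$ segments, each no longer than half its distance from the real axis. On each segment, integrate the polynomial interpolant at $J+1$ equispaced points, where $J$ is a power of two. The interpolation error is
$$\frac{\lambda^p}{z-\lambda}\prod_j\frac{z-z_j}{\lambda-z_j}.$$
Its modulus is at most $(4/\operatorname{Im}z)2^{-J-1}$, so each segment contributes at most $2^{-J}$. Choose $J$ so that the total is at most $\delta/2$. ∎

Suppose that $\alpha$ and $\beta$ are at distance at least $\gamma$ from the spectrum. For $V\in\mathbb R^{n\times L}$, the first two complex moments of [7, 8] are
$$\mathsf M_p=\sum_{\lambda_k\in[\alpha,\beta]}\lambda_k^p\,V^{\mathsf T}\boldsymbol w_k\boldsymbol w_k^{\mathsf H}V,\qquad p=0,1.$$
Write $\operatorname{Im}X=(X-X^{\mathsf H})/(2\mathrm i)$ for a square matrix $X$. By (1) and Lemma 2.2,
$$\Bigl\|\mathsf M_p-\frac1\pi\operatorname{Im}\sum_{j=1}^Nc_jz_j^p\,V^{\mathsf T}BR(z_j)BV\Bigr\|\le\delta\|V\|^2.\tag{3}$$

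## 3 Verification of determinants and resolvents

The matrices in this section are real of order $n$. The results will be applied with order $2n$. We begin with the lifting of [5, 10].

**Lemma 3.1.** *Let $K\equiv I\pmod2$ be an integer matrix with $\|K\|\le2^{\ell+1}$, where $\ell=\tilde O(1)$. Let $\boldsymbol u,\boldsymbol v$ be integer vectors of norm at most $2^\ell$. The reduced fraction*
$$\boldsymbol u^{\mathsf T}K^{-1}\boldsymbol v=g/q,\qquad q>0,$$
*can be computed with $\tilde O(n)$ products of $K$ with vectors in $\{0,1\}^n$, $\tilde O(n^2)$ further bit operations, and $\tilde O(n)$ storage. The number $q$ divides $\det K$. If $q=|\det K|$, the integer vector $qK^{-1}\boldsymbol v$ can be computed in the same time.*

*Proof.* Starting from $\boldsymbol r_0=\boldsymbol v$, set
$$\boldsymbol x_k=\boldsymbol r_k\bmod2,\qquad \boldsymbol r_{k+1}=(\boldsymbol r_k-K\boldsymbol x_k)/2.$$
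The $\boldsymbol r_k$ are integer vectors, and $\|\boldsymbol r_k\|\le\sqrt n\,2^{\ell+1}$ by induction. We have $K\sum_{k<H}2^k\boldsymbol x_k=\boldsymbol v-2^H\boldsymbol r_H$. Since $\det K$ is odd,
$$K^{-1}\boldsymbol v\equiv\sum_{k<H}2^k\boldsymbol x_k\pmod{2^H}.\tag{4}$$

Now $g/q=\boldsymbol u^{\mathsf T}(\operatorname{adj}K)\boldsymbol v/\det K$, so $q$ divides $\det K$. This numerator and denominator, and the entries of $(\operatorname{adj}K)\boldsymbol v$, have modulus at most $2^{(n+1)(\ell+1)}$. Take $H=2(n+1)(\ell+1)+2$. Rational reconstruction recovers $g/q$ from its residue modulo $2^H$ in $\tilde O(H)$ time [21]. Of the past iterates, only the $H$ short numbers $\boldsymbol u^{\mathsf T}\boldsymbol x_k$ need be stored.

For the last assertion, multiply (4) by $q$ and take residues of least modulus. ∎

Next, a small structured perturbation makes $q=|\det K|$ with constant probability.

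**Lemma 3.2.** *Let $K_0$ have even integer entries and $\|K_0\|\le2^\ell$. Let $S$ be an integer with $S\ge600n^3(\ell+1)$ and $4nS\le2^\ell$. Choose a Toeplitz matrix $T$, a diagonal matrix $D$, and vectors $\boldsymbol u,\boldsymbol v$, with all free entries independent and uniform in $\{0,\dots,S-1\}$. Put*
$$K=K_0+I+2(T+D).$$
*Then $\|K-K_0\|\le4nS$, and with probability at least $1/4$ the denominator of $\boldsymbol u^{\mathsf T}K^{-1}\boldsymbol v$ is $|\det K|$.*

*Proof.* The norm bound is immediate. Call a prime *bad* if it divides both $\det K$ and $\boldsymbol u^{\mathsf T}(\operatorname{adj}K)\boldsymbol v$. We bound the probability that a bad prime exists. The prime $2$ is never bad. Each random entry takes a given residue modulo $p$ with probability at most $\pi_p=1/p+1/S$.

If $K$ has nullity one modulo $p$, then $\operatorname{adj}K$ has rank one modulo $p$. Given such a $K$, the prime $p$ is bad only if one of two nonzero linear forms vanishes at $\boldsymbol u$ or $\boldsymbol v$. This has probability at most $2\pi_p$.

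*Small primes.* Let $3\le p\le S/(20n)$, so that $p\pi_p\le1+1/(20n)$. Write $T=(t_{i-j})$. Fix $D$ and a nonzero $\boldsymbol x\in\mathbb F_p^n$ whose first nonzero entry is $x_j$. The $i$th equation of $K\boldsymbol x\equiv\boldsymbol0$ determines $t_{i-j}$ modulo $p$ from the $t_k$ with $k<i-j$. Hence all $n$ equations hold with probability at most $\pi_p^n$. The expected number of nonzero null vectors modulo $p$ is therefore at most $(p\pi_p)^n\le\exp(1/20)$.

A matrix of nullity one has $p-1$ nonzero null vectors, and a matrix of larger nullity has at least $p^2-1$. In either case, the conditional probability that $p$ is bad is at most $2.1/(p(p-1))$ times their number. Some small prime is thus bad with probability at most
$$2.1\exp(1/20)\sum_{j=3,5,7,\dots}\frac1{j(j-1)}=2.1\exp(1/20)(1-\log2)<0.68.$$

*Large primes.* Let $p>S/(20n)$, so that $\pi_p\le21n/S$. Fix $T$ and reveal the entries of $D$ in order. Let $K_k$ be the leading $k\times k$ submatrix of $K$. Its determinant is odd and has modulus at most $2^{n(\ell+1)}$, so it has at most $n(\ell+1)$ prime divisors.

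Modulo $p$, the equality $\operatorname{rank}K_k=\operatorname{rank}K_{k-1}$ holds for at most one residue of $D_{kk}$. Indeed, it forces the new column and row to have the forms $K_{k-1}\boldsymbol c$ and $\boldsymbol d^{\mathsf T}K_{k-1}$. It then forces the corner entry to equal $\boldsymbol d^{\mathsf T}K_{k-1}\boldsymbol c$, which does not depend on the choice of $\boldsymbol c$ and $\boldsymbol d$.

Exclude this equality for every $k\ge2$ and every large prime dividing $\det K_{k-1}$. The excluded event has probability at most $(n-1)\,n(\ell+1)\cdot21n/S$. Outside it, every $K_k$ has nullity at most one modulo every large prime. This follows by induction: bordering a nonsingular matrix gives nullity at most one, and bordering a singular one now increases its rank.

Each large prime dividing $\det K$ is then bad with probability at most $42n/S$. Altogether, the large primes contribute at most
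$$21(n+1)n^2(\ell+1)/S\le0.07.$$
The two contributions sum to less than $3/4$. ∎

When $q=|\det K|$, two solutions determine the inverse modulo integers. The congruence below is the cyclic case of the formula in [18].

**Lemma 3.3.** *In Lemma 3.1, suppose that $q=|\det K|$, and put $X=qK^{-1}$. Let $U\in\mathbb Z^{n\times L}$, $L=\tilde O(n)$, satisfy $\|U^{\mathsf T}K^{-1}U\|\le1/4$. Given $g$, $q$, $U^{\mathsf T}X\boldsymbol v$ and $U^{\mathsf T}X^{\mathsf T}\boldsymbol u$, with $\tilde O(n)$ bits per entry, the entries of $U^{\mathsf T}K^{-1}U$ can be enclosed to any tolerance. The cost is $\tilde O(n^2)$ plus $\tilde O(1)$ products of $L\times n$ by $n\times L$ matrices of short integers.*

*Proof.* We have $X=\pm\operatorname{adj}K$. By Jacobi's identity, every $2\times2$ minor of $X$ is divisible by $q$. Since $g=\boldsymbol u^{\mathsf T}X\boldsymbol v$, this gives
$$gX\equiv(X\boldsymbol v)(\boldsymbol u^{\mathsf T}X)\pmod q.\tag{5}$$
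Let $g'$ be the inverse of $g$ modulo $q$, and put $\xi_i=g'(U^{\mathsf T}X\boldsymbol v)_i/q$. Write $(U^{\mathsf T}X^{\mathsf T}\boldsymbol u)_j\bmod q=\sum_{k<H}e_{kj}2^k$ in binary. By (5),
$$(U^{\mathsf T}K^{-1}U)_{ij}\equiv\sum_{k<H}\operatorname{frac}(2^k\xi_i)\,e_{kj}\pmod1.$$

One division gives $H+P$ binary digits of $\operatorname{frac}(\xi_i)$. These give every $\operatorname{frac}(2^k\xi_i)$ within $2^{-P}$. All the sums are then obtained within $H2^{-P}$ from one $L\times H$ by $H\times L$ product. Choose $P=\tilde O(1)$ so that this error is below both $1/4$ and the tolerance. The true entries have modulus at most $1/4$, so subtracting the nearest integer removes the ambiguity. ∎

It remains to decide with certainty whether $q=|\det K|$. We use the elementary bounds
$$\bigl|\log|\det(X+E)|-\log|\det X|\bigr|\le2n\theta,\qquad \|(X+E)^{-1}-X^{-1}\|\le2\theta\|X^{-1}\|,\tag{6}$$
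valid for $\|X^{-1}\|\|E\|\le\theta\le1/2$.

**Theorem 3.4.** *Let $C\in\mathbb R^{n\times n}$ be nonsingular with $O(\nu)$ nonzero entries, all short and dyadic. Suppose that $\|C\|\le8$, that $C+C^{\mathsf T}\succeq0$, and that a short bound $\kappa_C\ge\|C^{-1}\|$ is known. Let $\delta$ be a tolerance.*

1. *The number $\log\det C$ can be enclosed with radius $\delta$ in $\tilde O(n\nu)$ time and $\tilde O(n)$ working storage.*
2. *Let $U\in\mathbb Z^{n\times L}$, $L=\tilde O(n)$, have a known short bound $\kappa_U\ge\|U\|$. Suppose that $U^{\mathsf T}$ can be applied to a vector of $\tilde O(n)$-bit integers in $\tilde O(n\nu)$ time. Then the entries of $U^{\mathsf T}C^{-1}U$ can be enclosed with radius $\delta$ in $\tilde O(n\nu)$ time plus $\tilde O(1)$ products of $L\times n$ by $n\times L$ matrices of short integers.*

*Proof.* For $t>0$ we have $\|(C+tI)^{-1}\|\le1/t$ and $\det(C+tI)>0$. Put $\varphi(t)=\log\det(C+tI)$ and $J=\lceil\log_2(8n)\rceil$. Then
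$$|\varphi^{(J)}(t)|=(J-1)!\,\bigl|\operatorname{tr}(C+tI)^{-J}\bigr|\le n\,(J-1)!\,t^{-J}.\tag{7}$$
Taking $\kappa_U=0$ in part 1, choose tolerances
$$\delta_0\le\min\{\delta/2,\,4^{-J}/8\},\qquad t_*\le\frac{\delta}{8n\kappa_C(1+\kappa_C\kappa_U^2)}.$$

Form a grid by dividing each interval $[2^k,2^{k+1}]$ into $J'$ equal parts, where $J'$ is the least power of two with $J'\ge4J$. Proceeding downward along the grid to $t_*$, we compute numbers $\psi(t)$ such that
$$|\psi(t)-\varphi(t)|\le\delta_0.\tag{8}$$
For $t\ge32n/\delta_0$, (6) shows that $n\log t$, evaluated within $\delta_0/2$, satisfies (8). There are $\tilde O(1)$ remaining grid points. Let $t$ be the largest one not yet treated.

*Prediction.* Let $t_1<\dots<t_J$ be the next grid points above $t$, and put $h=t_1-t\le t/(4J)$. The consecutive spacings are $h$ or $2h$, so $t_j-t\le2jh\le t/2$. Let $\hat\varphi$ be the value at $t$ of the polynomial interpolating $\psi(t_1),\dots,\psi(t_J)$. The Lagrange basis polynomials satisfy
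$$\sum_{j=1}^J\prod_{i\ne j}\frac{t_i-t}{|t_i-t_j|}\le\sum_{j=1}^J\prod_{i\ne j}\frac{2i}{|i-j|}=2^{J-1}\sum_{j=1}^J\binom Jj<4^J.$$
Together with (7), (8) and the interpolation remainder, this yields
$$|\hat\varphi-\varphi(t)|\le n2^{-J}+4^J\delta_0\le1/4.\tag{9}$$

*Trial.* For a power of two $\rho$, put $K_0=\rho(C+tI)$ and $\ell=\lceil\log_2(\rho(8+t))\rceil$. Let $S$ be the least power of two with $S\ge600n^3(\ell+1)$. Choose $\rho$ so that $K_0$ has even integer entries and
$$4nS\le\frac{\delta_0\rho t}{4n},\qquad \rho\ge8\kappa_C\kappa_U^2.$$
A short $\rho$ suffices, because $S$ grows only logarithmically with $\rho$. Draw $K,\boldsymbol u,\boldsymbol v$ as in Lemma 3.2, compute $q$ by Lemma 3.1, and evaluate $\psi=\log q-n\log\rho$ within $\delta_0/2$. A Toeplitz product takes $\tilde O(n)$ time by fast integer multiplication. Hence the trial takes $\tilde O(n\nu)$ time and $\tilde O(n)$ storage.

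*Test.* For every outcome of the random choices, (6) gives
$$\bigl|\log|\det K|-n\log\rho-\varphi(t)\bigr|\le\delta_0/2.$$
If $q=|\det K|$, then $|\psi-\varphi(t)|\le\delta_0$, and (9) gives $\psi>\hat\varphi-1/2$. Otherwise $q$ is a proper divisor of an odd integer, so $q\le|\det K|/3$ and
$$\psi\le\hat\varphi+1/4+\delta_0-\log3<\hat\varphi-1/2.$$
Thus $\psi>\hat\varphi-1/2$ holds if and only if $q=|\det K|$. Repeat the trial until it holds, and set $\psi(t)=\psi$. The expected number of trials is at most four. The accepted value satisfies (8) with the same $\delta_0$, so errors do not accumulate.

By (6), $|\varphi(t_*)-\log\det C|\le2n\kappa_Ct_*\le\delta/4$. This proves part 1.

For part 2, take the matrix $K$ accepted at $t_*$. Since $\|K/\rho-C\|\le2t_*$, (6) gives
$$\|U^{\mathsf T}(\rho K^{-1}-C^{-1})U\|\le4t_*\kappa_C^2\kappa_U^2\le\delta/2,\qquad \|U^{\mathsf T}K^{-1}U\|\le2\kappa_C\kappa_U^2/\rho\le1/4.$$
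Compute $X\boldsymbol v$ and $X^{\mathsf T}\boldsymbol u$ by Lemma 3.1 applied to $K$ and $K^{\mathsf T}$. Multiply both by $U^{\mathsf T}$, apply Lemma 3.3 with tolerance $\delta/(2\rho)$, and multiply the result by $\rho$. ∎

## 4 Implementation

For $X=X_1+\mathrm iX_2$ with real $X_1,X_2$, write
$$\langle X\rangle=\begin{bmatrix}X_1&-X_2\\X_2&X_1\end{bmatrix}.$$
For a short dyadic $z$ with $\operatorname{Im}z>0$ and $|z|\le4$, put $C=\langle-\mathrm i(zB-A)\rangle$. Then $\|C\|\le5$ and
$$C+C^{\mathsf T}=2(\operatorname{Im}z)\langle B\rangle\succeq0,\qquad \det C=|\chi(z)|^2,\qquad C^{-1}=\langle\mathrm iR(z)\rangle.\tag{10}$$
The bound (2) supplies $\kappa_C$, so Theorem 3.4 applies at every quadrature point. We first use it to count.

**Lemma 4.1.** *For $\alpha,\beta,\gamma$ as in Lemma 2.2, an integer $\operatorname{Count}(\alpha,\beta,\gamma)$ with*
$$\#[\alpha+\gamma,\beta-\gamma]\le\operatorname{Count}(\alpha,\beta,\gamma)\le\#[\alpha-\gamma,\beta+\gamma]$$
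*can be computed in $\tilde O(n\nu)$ time and $\tilde O(n)$ working storage. No separation of $\alpha$ or $\beta$ from the spectrum is needed.*

*Proof.* Apply Lemma 2.2 with $\delta\le1/(8n)$. The sum $\sum_kf_0(\lambda_k)$ lies between the two counts, up to $1/8$. It suffices to compute this sum within $1/8$ and round to the nearest integer. For this we need $\sum_k(z-\lambda_k)^{-1}$ to a suitable tolerance at each $z=z_j$.

Put $\Phi(z)=\log|\chi(z)|^2$. For $|h|\le(\operatorname{Im}z)/2$, expanding $\log(1+h/(z-\lambda_k))$ gives
$$\Bigl|\Phi(z+h)-\Phi(z)-2\operatorname{Re}\Bigl(h\sum_k\frac1{z-\lambda_k}\Bigr)\Bigr|\le\frac{2n|h|^2}{(\operatorname{Im}z)^2}.$$
Use $h=h_0$ and $h=\mathrm ih_0$ for a tolerance $h_0$. Enclose the three values of $\Phi$ with radius $h_0^2$ by (10) and Theorem 3.4. This gives the real and imaginary parts of the required sum within $h_0(1+n/(\operatorname{Im}z)^2)$. The points and weights are short, so a short $h_0$ suffices. ∎

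**Theorem 4.2.** *Let $A$, $B$ and $\Omega$ be as in Section 1, so that $B\succeq0$ and $\chi(a)\chi(b)\ne0$. The number $m$ of eigenvalues in $\Omega$, and a short positive lower bound for $\Delta$, can be verified in $\tilde O(n\nu)$ expected bit operations and $\tilde O(n)$ bits of working storage.*

*Proof.* For $\gamma=2^{-\tau-3},2^{-\tau-4},\dots$, compute
$$k_-=\operatorname{Count}(a+2\gamma,b-2\gamma,\gamma),\qquad k_+=\operatorname{Count}(a-2\gamma,b+2\gamma,\gamma).$$
Lemma 4.1 gives
$$\#[a+3\gamma,b-3\gamma]\le k_-\le\#[a+\gamma,b-\gamma]\le m\le\#[a-\gamma,b+\gamma]\le k_+\le\#[a-3\gamma,b+3\gamma].$$
Stop when $k_-=k_+$. This equality proves $m=k_-$ and $\Delta\ge\gamma$. It holds as soon as $3\gamma<\Delta$. ∎

The count uses $A$ and $B$ only through an expected $\tilde O(n)$ exact products with vectors whose entries lie in $\{0,1,\mathrm i,1+\mathrm i\}$. A method that sees an arbitrary Hermitian $A$ only through products, and never errs, needs $n$ products in the worst case. With fewer, it cannot distinguish $A=0$ from $A=\boldsymbol y\boldsymbol y^{\mathsf H}$, where $\boldsymbol y$ is a unit vector orthogonal to all the vectors used.

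We turn to the eigenvalues. Let $[\alpha,\beta]\subset\Omega$ contain exactly $k\ge1$ of them, numbered $\lambda_1\le\dots\le\lambda_k$, and let $L\ge k$. A verified count lets us replace the rank assumption of [8] with a computable quantity.

**Lemma 4.3.** *For $\theta>0$, put*
$$Y=(\mathsf M_0+\theta I)^{-1/2}(\mathsf M_1+2\mathsf M_0)(\mathsf M_0+\theta I)^{-1/2},\qquad \zeta=k-\operatorname{tr}\bigl(\mathsf M_0(\mathsf M_0+\theta I)^{-1}\bigr).$$
*Let $y_1\le\dots\le y_k$ be the $k$ largest eigenvalues of $Y$. For every $V$,*
$$y_j-2\le\lambda_j\le y_j-2+3\zeta,\qquad j=1,\dots,k.\tag{11}$$
*Moreover, one can draw $V\in\{\pm1\}^{n\times L}$ with $L=O(k\log^2(2n))$ so that $V^{\mathsf T}$ is applied with $\tilde O(n)$ additions, and $\zeta\le4k\kappa^2\theta$ with probability at least $1/2$.*

*Proof.* Put $W=[\boldsymbol w_1,\dots,\boldsymbol w_k]$, $Z=W^{\mathsf H}V$, $\Lambda=\operatorname{diag}(\lambda_j+2)$ and $Q=Z(Z^{\mathsf H}Z+\theta I)^{-1/2}$. Then $Y=Q^{\mathsf H}\Lambda Q$, $\|Q\|\le1$ and $\zeta=\operatorname{tr}(I-QQ^{\mathsf H})$. The $y_j$ are the eigenvalues of $\Lambda^{1/2}QQ^{\mathsf H}\Lambda^{1/2}$, which lies between $\Lambda-3\zeta I$ and $\Lambda$. This proves (11).

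For $V$ we use a subsampled randomized Hadamard transform [20]. Pad with zeros to a power of two $n'\in[n,2n)$. The map $V^{\mathsf T}$ multiplies by independent random signs, applies the Walsh–Hadamard matrix with entries $\pm1$, and selects $L$ rows independently and uniformly.

Apply the first two operations to an orthonormal basis $W_0$ of the range of $W$. By Hoeffding's inequality, with probability at least $3/4$ all resulting rows have squared norm at most $c=4k\log(16n'^2)$. A uniformly chosen row $\boldsymbol x^{\mathsf H}$ satisfies $\mathbb E\,\boldsymbol x\boldsymbol x^{\mathsf H}=I$. By the matrix Chernoff bound [20], a sum of $L$ independent such matrices has least eigenvalue at most $L/2$ with probability at most $k\exp(-L/(8c))$.

Take $L=\lceil8c\log(4k)\rceil$. With probability at least $1/2$, we have $\sigma_{\min}(V^{\mathsf T}W_0)\ge1$. Then $\sigma_k(Z)\ge1/(2\kappa)$ by Lemma 2.1, and
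$$\zeta=\sum_{j=1}^k\frac{\theta}{\sigma_j(Z)^2+\theta}\le4k\kappa^2\theta.\qquad∎$$

For the reduced matrices we use the following result [2, 17]. Let $X$ be Hermitian of order $L$ with short entries. With probability at least $1/2$, one can compute a matrix $P$ and a real diagonal $D$ for which $X-PDP^{\mathsf H}$ and $P^{\mathsf H}P-I$ have norm below a given tolerance. The cost is $\tilde O(L^3)$ with classical multiplication, and $\tilde O(L^{\omega+\eta})$ for any fixed $\eta>0$ with fast multiplication. We compute both residuals exactly, check their Frobenius norms, and repeat if necessary. The diagonalization is then verified.

Let $\omega(1,\mu,\mu)$ denote the exponent of multiplying an $n^\mu\times n$ matrix by an $n\times n^\mu$ matrix in characteristic zero.

**Theorem 4.4.** *Under the assumptions of Theorem 4.2, one can verify $m$ and enclose each of the $m$ eigenvalues in $\Omega$, with multiplicity, in an interval of width at most $\varepsilon$. The expected number of bit operations is as follows.*

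1. *It is $\tilde O(n\nu+mn\sqrt\nu)$ with classical matrix multiplication.*
2. *It is $\tilde O\bigl(n^{2+\eta}(1+m/n^\mu)\bigr)$ for every fixed $\eta>0$, provided that $\nu=O(n)$, $0<\mu\le1$ and $\omega(1,\mu,\mu)\le2$.*

*Proof.* Apply Theorem 4.2, and take a tolerance $\gamma\le\min\{\Delta,\varepsilon/(64n)\}$. Fix an integer $s\in[1,n]$. We divide $\Omega$ into windows whose end points are at distance at least $\gamma$ from the spectrum. For such a window, $\operatorname{Count}(\alpha,\beta,\gamma/2)$ is the exact count.

*Subdivision.* Split a window if it is longer than $\varepsilon$ and contains more than $s$ eigenvalues. Round its midpoint up to a multiple $x_0$ of $\gamma$. Choose $x$ at random among $x_0+8\gamma j$, $0\le j<2n$, and accept it if $\operatorname{Count}(x-2\gamma,x+2\gamma,\gamma)=0$.

An accepted point is farther than $\gamma$ from the spectrum. A rejected point is within $3\gamma$ of an eigenvalue, so at most $n$ candidates can be rejected. Each part has at most $3/4$ of the original length. There are therefore $O(\log(2/\varepsilon))$ levels, and at most $m/s$ windows are split at each level. The total number of windows is $\tilde O(1+m/s)$.

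*Enclosure.* Discard the empty windows. A window of length at most $\varepsilon$ is itself an enclosure of its eigenvalues. Every other final window contains $k\le s$ eigenvalues. For such a window, draw $V$ as in Lemma 4.3 and choose a tolerance $\theta\le\varepsilon/(64n\kappa^2)$.

The integer matrix $U=2^\tau\langle BV\rangle$ meets the conditions of Theorem 3.4, and (10) gives
$$U^{\mathsf T}C^{-1}U=4^\tau\langle\mathrm iV^{\mathsf T}BR(z)BV\rangle.$$
With (3), we can therefore enclose $\mathsf M_0$ and $\mathsf M_1$ to any tolerance.

We have $\|\mathsf M_p\|\le nL$. On matrices $X\succeq(\theta/2)I$, the map $X\mapsto X^{-1/2}$ is Lipschitz with constant $(2/\theta)^{3/2}$. Hence two verified diagonalizations, with tolerances polynomial in $\theta\varepsilon/(nL)$, give $\zeta$ and all $y_j$ within $\varepsilon/32$.

Accept $V$ if the computed $\zeta$ is at most $\varepsilon/8$, and otherwise draw again. By Lemma 4.3, acceptance has probability at least $1/2$. Upon acceptance $\zeta\le5\varepsilon/32$, and (11) gives enclosures of width at most $17\varepsilon/32$.

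*Cost.* Each window costs $\tilde O(n\nu)$, plus $\tilde O(1)$ products of $s\times n$ by $n\times s$ matrices of short integers, plus an expected constant number of dense operations of order $\tilde O(s)$. For part 1, take $s=\min\{n,\lceil\sqrt\nu\rceil\}$. Each window then costs $\tilde O(n\nu+ns^2)=\tilde O(n\nu)$. For part 2, take $s=\lceil n^\mu\rceil$. Since $\mu\omega\le\omega(1,\mu,\mu)\le2$, each window costs $\tilde O(n^{2+\eta})$. ∎

Algorithm 1 collects the steps.

> **Algorithm 1.** Verified count and enclosures.
>
> **Require:** $A$, $B\succeq0$, an interval $\Omega$ with $\chi(a)\chi(b)\ne0$, and $\varepsilon$.
> **Ensure:** $m$ and enclosures of the $m$ eigenvalues.
>
> 1. Verify an upper bound for $\kappa$ by Appendix A.
> 2. Verify $m$ and a lower bound for $\Delta$ by Theorem 4.2.
> 3. Split $\Omega$ until each window has length at most $\varepsilon$ or at most $s$ eigenvalues.
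> 4. Output each window of length at most $\varepsilon$ with its count.
> 5. For every other nonempty window, draw $V$ and enclose $\mathsf M_0,\mathsf M_1$ by (3) and Theorem 3.4.
> 6. Repeat step 5 for that window until the test on $\zeta$ succeeds, and output (11).

## 5 Examples

The examples illustrate the arithmetic and the complexity bounds. We report no timings.

**The divisibility test.** Take $\boldsymbol u=\boldsymbol v=(1,0)^{\mathsf T}$ and
$$K=\begin{bmatrix}21&4\\2&15\end{bmatrix},\qquad K'=\begin{bmatrix}21&6\\2&15\end{bmatrix}.$$
Suppose that the prediction places both determinants between $230$ and $390$. Lifting returns $15/307$ for $K$, which proves $\det K=307$. For $K'$ it returns $5/101$, and the trial is rejected; indeed $\det K'=303$. For $K$, the inverse of $15$ modulo $307$ is $41$. Formula (5) recovers $X_{22}\equiv41\cdot(-2)(-4)\equiv21\pmod{307}$ from the first row and column of $X$.

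**Pencils with $O(n)$ nonzero entries.** If $B$ is positive definite, scaling $A$ puts the whole spectrum in $[-1/2,1/2]$. Theorem 4.4 then applies with $m=n$.

Square multiplication alone allows $\mu=1/(\omega-1)$ in part 2. A recent preprint gives $\omega\le9/4$ [14]. Its rectangular extension by Uznański, as stated in [3, Section 2.2], gives $\omega(1,\mu,\mu)\le(1+\mu/2)^2$ and hence allows $\mu=2\sqrt2-2$. The resulting bounds are listed below, with logarithmic factors and arbitrarily small powers of $n$ omitted. Only the last column depends on these preprints.

| Task | Classical multiplication | Fast multiplication |
|---|---|---|
| Dense diagonalization, for comparison | $n^3$ | $n^{2.25}$ |
| Verified count, any $m$ | $n^2$ | $n^2$ |
| Values of $m$ enclosed in time $n^2$ | $m\le n^{1/2}$ | $m\le n^{0.828}$ |
| Verified enclosure of all $n$ eigenvalues | $n^{2.5}$ | $n^{2.172}$ |

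## 6 Conclusions

For a regular Hermitian pencil with positive semidefinite $B$, we verified the number of eigenvalues in an interval whose end points are not eigenvalues. The cost is $\tilde O(n\nu)$ expected bit operations, with nearly linear storage, for every sparsity pattern. This supplies the step left open in [8]. If the interval contains at most $\sqrt\nu$ eigenvalues, they are enclosed within the same time bound.

These are complexity results. The logarithmic factors are large and have not been optimized, and factorization remains cheaper when it causes little fill. The enclosure stage stores $\tilde O(n^2)$ bits, and we have not treated eigenvectors. It remains open whether the count can be made deterministic at the same cost, and whether all $n$ eigenvalues can be enclosed in $\tilde O(n\nu)$ bit operations.

## Appendix A. Regularity and the smallest singular value

**Corollary A.1.** *Let $G\in\mathbb C^{n\times n}$ be nonsingular, with $\|G\|\le1$ and at most $\nu$ nonzero entries, whose real and imaginary parts are multiples of $2^{-\tau}$. A number $\gamma$ with $\gamma<\sigma_{\min}(G)\le6\gamma$ can be verified in $\tilde O(n\nu)$ expected time and $\tilde O(n)$ working storage. Here $\tilde O$ hides powers of $\tau+\log(2n/\sigma_{\min}(G))$.*

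*Proof.* Apply Lemma 4.1 to the pencil
$$zI-\begin{bmatrix}0&G\\G^{\mathsf H}&0\end{bmatrix}.$$
Its eigenvalues are $\pm\sigma_j(G)$, and the bound $\kappa=1$ is known in advance. Try $\gamma=1/2,1/4,\dots$ until $\operatorname{Count}(-2\gamma,2\gamma,\gamma)=0$. This proves $\sigma_{\min}(G)>\gamma$, and it happens as soon as $3\gamma<\sigma_{\min}(G)$. If there was a preceding attempt, its nonzero count proves $\sigma_{\min}(G)\le6\gamma$. Otherwise this bound follows from $\|G\|\le1$. ∎

For a regular pencil, $G=(\mathrm iB-A)/2$ is nonsingular because the eigenvalues are real. Corollary A.1 then verifies regularity and gives $\|R(\mathrm i)\|<1/(2\gamma)\le6\|R(\mathrm i)\|$, as needed in step 1 of Algorithm 1. For a general sparse system $G\boldsymbol x=\boldsymbol b$, it also gives the verified error bound $\|\boldsymbol x-\tilde{\boldsymbol x}\|\le\|\boldsymbol b-G\tilde{\boldsymbol x}\|/\gamma$ for any approximate solution $\tilde{\boldsymbol x}$.

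## References

[1] J. Abbott, M. Bronstein, T. Mulders, Fast deterministic computation of determinants of dense matrices, ISSAC 1999.

[2] J. Banks, J. Garza-Vargas, A. Kulkarni, N. Srivastava, Pseudospectral shattering, the sign function, and diagonalization in nearly matrix multiplication time, Found. Comput. Math. 23 (2023).

[3] T. M. Chan, R. Itakura, Z. Ma, Y. Yu, The 3-uniform hyperclique hypothesis is false, arXiv:2611.06813.

[4] E. Di Napoli, E. Polizzi, Y. Saad, Efficient estimation of eigenvalue counts in an interval, arXiv:1308.4275.

[5] J. D. Dixon, Exact solution of linear equations using $p$-adic expansions, Numer. Math. 40 (1982).

[6] W. Eberly, M. Giesbrecht, G. Villard, On computing the determinant and Smith form of an integer matrix, FOCS 2000.

[7] T. Ikegami, T. Sakurai, U. Nagashima, A filter diagonalization for generalized eigenvalue problems based on the Sakurai–Sugiura projection method, J. Comput. Appl. Math. 233 (2010).

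[8] A. Imakura, K. Morikuni, A. Takayasu, Verified partial eigenvalue computations using contour integrals for Hermitian generalized eigenproblems, arXiv:1904.06277.

[9] A. Imakura, K. Morikuni, A. Takayasu, Verified eigenvalue and eigenvector computations using complex moments and the Rayleigh–Ritz procedure for generalized Hermitian eigenvalue problems, arXiv:2110.01822.

[10] J. A. Kelner, Solving linear systems in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations, preprint, 2026. Cited from memory for attribution; no proof here relies on it.

[11] R. J. Lipton, D. J. Rose, R. E. Tarjan, Generalized nested dissection, SIAM J. Numer. Anal. 16 (1979).

[12] C. Musco, C. Musco, A. Sidford, Stability of the Lanczos method for matrix function approximation, SODA 2018.

[13] Z. Nie, Matrix anti-concentration inequalities with applications, STOC 2022.

[14] OpenAI, An upper bound of 9/4 for the matrix multiplication exponent, preprint, github.com/openai/math, 2026.

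[15] R. Peng, S. Vempala, Solving sparse linear systems faster than matrix multiplication, SODA 2021.

[16] S. M. Rump, Verification of positive definiteness, BIT 46 (2006).

[17] R. Shah, Fast Hermitian diagonalization with nearly optimal precision, arXiv:2408.09880.

[18] A. Storjohann, On the complexity of inverting integer and polynomial matrices, Comput. Complexity 24 (2015).

[19] T. Terao, K. Ozaki, Method for verifying solutions of sparse linear systems with general coefficients, arXiv:2406.02033.

[20] J. A. Tropp, Improved analysis of the subsampled randomized Hadamard transform, Adv. Adapt. Data Anal. 3 (2011).

[21] X. Wang, V. Y. Pan, Acceleration of Euclidean algorithm and rational number reconstruction, SIAM J. Comput. 32 (2003).

[22] N. Yamamoto, A simple method for error bounds of eigenvalues of symmetric matrices, Linear Algebra Appl. 324 (2001).
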